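# *k*-Splittable Delay Constrained Routing Problem: An Approximation Scheme Parameterized by the Number of Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routing on a limited number of paths with end-to-end bounds on the Kleinrock delay. Suppose that $I$ commodities in an arbitrary digraph can meet their path limits and delay bounds with at most $Z\ge1$ packets in the queues on average. We route all demands in full, respect all path limits, and exceed no delay bound by more than a factor $1+\epsilon$, in time $(IZ/\epsilon)^{O(Z/\epsilon)}$ times a fixed polynomial. With many commodities, the order of the exponent is optimal under the Exponential Time Hypothesis. For one commodity without propagation delays, we also prove two sharp inequalities. The first gives the worst-case loss caused by a limit of $k$ paths. The second bounds the end-to-end delay obtained by minimizing the average delay and then rebalancing the flow.

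**Keywords:** end-to-end delay; $k$-splittable flow; Kleinrock function; approximation scheme; parameterized complexity

## 1. INTRODUCTION

The $k$-splittable delay constrained routing problem ($k$-DCRP) asks for at most $k$ paths that carry a given demand with the smallest maximal end-to-end delay, each arc behaving as an M/M/1 queue. Truffot, Duhamel and Mahey [19] introduced it for MPLS networks and attacked it by branch-and-price. Their running times grow quickly with $k$, even on a dozen nodes. They also observed that minimizing the average delay ($k$-MADP), and then rebalancing the flow on the chosen paths, is often nearly optimal. Their work raises three questions. When can the problem be solved efficiently with a guarantee? What does the limit on the number of paths cost? How far can the average delay be trusted?

The path limit is difficult on its own. Baier et al. [2] showed that the maximum $k$-splittable flow problem is NP-hard in digraphs for $k=2$, and they gave a $1/2$-approximation. Koch et al. [14] obtained an approximation scheme for bounded treewidth. With constant arc lengths, minimizing the longest of $k$ disjoint paths is hard to approximate even in acyclic networks (see [6]). Finding short disjoint paths is fixed-parameter tractable when both their number and their hop count are parameters [11].

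The delay bounds are also difficult on their own, because they apply only to active paths. Ben-Ameur and Ouorou [5] proved NP-hardness. Ben-Ameur et al. [4] recently derived a conic relaxation and an approximation algorithm for the concurrent throughput. Correa et al. [8] approximate the maximal delay within ratios that depend on the class of delay functions. Liu et al. [16] obtain the ratio $1/\epsilon$ after discarding a fraction $\epsilon$ of the demand. These results do not address a prescribed limit on the number of paths.

We show that one quantity answers all three questions: the objective $\psi$ of ($k$-MADP), which is the mean number of packets in the queues. Our main result is a deterministic approximation scheme, for arbitrary digraphs, whose running time is exponential only in $Z/\epsilon$, where $Z\ge1$ bounds $\psi$ for some solution. It discards no demand and uses no extra path or capacity. To our knowledge it is the first parameterized approximation scheme for ($k$-DCRP). Note that $\psi$ bounds neither the number of active paths nor their hop counts.

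The other two answers concern the model of [19], with one demand $d$ and no propagation delay. Let $\theta_k^*$ and $z_k^*$ be the optimal values of ($k$-DCRP) and ($k$-MADP). Then

$$\frac1{\theta_k^*}\ \ge\ \frac1{\theta_\infty^*}-\frac dk \qquad\text{and}\qquad z_k^*\ \le\ d\,\theta_k^*\ \le\ z_k^*+\frac{(z_k^*)^2}{4},$$

and neither upper bound on $\theta_k^*$ can be improved.

The scheme rests on the fact that the nonconvex delay constraints can be replaced by constant arc lengths and only $O(Z/\epsilon)$ linear constraints. To find these constraints we borrow hashing ideas from color-coding [1] and from the count-min sketch [7]. Paths are then generated by trimming Pareto sets as in [17]. As in [15], geometric rounding in a computation of logarithmic depth keeps the number of states polylogarithmic per coordinate.

Section 2 gives the model. Section 3 bounds the number of paths and develops the scheme. Section 4 treats the average-delay heuristic and the lower bounds on the running time. The longer proofs are in the appendices.

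## 2. MATHEMATICAL FORMULATION

Let $G=(V,A)$ be a digraph with $n$ nodes and $m$ arcs, possibly parallel. Arc $a$ has a capacity $u_a>0$ and a propagation delay $c_a\ge0$. Flows are measured in packets per unit of time. Commodity $i=1,\dots,I$ has distinct terminals $s_i,t_i$, a demand $d_i>0$, a path limit $k_i\ge1$ and a delay bound $\bar\theta_i>0$. The last two may be infinite. The data are rational, and $L$ is the length of the input.

A *routing* $f$ gives a flow $f_p\ge0$ to each elementary $(s_i,t_i)$-path $p$ of each commodity. The flows of commodity $i$ sum to $d_i$, and the arc loads $x_a(f)=\sum_{p\ni a}f_p$ satisfy $x_a(f)<u_a$. A path is *active* if $f_p>0$. The queueing delay and the end-to-end delay of a path are

$$q_p(f)=\sum_{a\in p}\frac1{u_a-x_a(f)},\qquad D_p(f)=c_p+q_p(f),\qquad\text{where } c_p=\sum_{a\in p}c_a. \tag{1}$$

The routing is *admissible* if every commodity $i$ has at most $k_i$ active paths, each with $D_p(f)\le\bar\theta_i$. The mean number of packets in the queues, including those in service, is

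$$\psi(f)=\sum_{a\in A}\frac{x_a(f)}{u_a-x_a(f)}=\sum_p f_p\,q_p(f). \tag{2}$$

The utilizations $\rho_a=x_a(f)/u_a$ therefore satisfy

$$\sum_{a\in A}\rho_a\le\psi(f),\qquad 1-\rho_a\ge\frac1{1+\psi(f)}\quad\forall a\in A. \tag{3}$$

The *basic model* is that of [19]: one commodity with demand $d$, and $c=0$. Over the routings with at most $k$ active paths, define

$$(k\text{-DCRP})\quad \theta_k^*=\min_f\ \max_{p\text{ active}}q_p(f),\qquad\qquad (k\text{-MADP})\quad z_k^*=\min_f\ \psi(f).$$

Both values are $\infty$ if there is no such routing. Otherwise they are attained, since the sublevel sets are compact. By (2), a routing with maximal delay $\theta$ has $\psi\le d\theta$. In particular $z_k^*\le d\theta_k^*$.

## 3. A HASHING STRATEGY TO SOLVE *k*-DCRP

We first show that few paths are needed. We then replace the delays by constants, generate a short list of candidate paths, and combine them by dynamic programming.

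### 3.1. Reducing the Number of Paths

**Theorem 1.** *Let $f$ be a routing and $0<\beta<1$. One linear program yields a routing $g$ whose active paths are among those of $f$, number at most $I-1+\lceil\psi(f)/\beta\rceil$, and satisfy*

$$q_p(g)\le\frac{q_p(f)}{1-\beta}.$$

*Moreover, $\psi(g)\le\psi(f)/(1-\beta)$.*

**Proof.** Let $\sigma_a=u_a-x_a(f)$. Over nonnegative flows $g$ on the active paths of $f$ that meet the $I$ demands, solve

$$\min\ \sum_{a\in A}\frac{x_a(g)}{\sigma_a}\qquad\text{s.t.}\qquad x_a(g)\le x_a(f)+\beta\sigma_a\quad\forall a\in A. \tag{4}$$

Take an optimal vertex $g$. Since $f$ is feasible, the optimal value is at most $\psi(f)$.

An arc whose constraint is tight has $x_a(g)>0$, hence $x_a(f)>0$. It thus contributes more than $\beta$ to the objective. So at most $\lceil\psi(f)/\beta\rceil-1$ arc constraints are tight, and the vertex has at most $I+\lceil\psi(f)/\beta\rceil-1$ positive coordinates.

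Finally, $u_a-x_a(g)\ge(1-\beta)\sigma_a$ on every arc. This bounds $q_p(g)$. Together with the bound on the optimal value, it bounds $\psi(g)$. ■

**Corollary 1.** *In the basic model, with the convention $1/\infty=0$,*

$$\frac1{\theta_k^*}\ge\frac1{\theta_\infty^*}-\frac dk,\qquad\qquad \frac1{z_k^*}\ge\frac1{z_\infty^*}-\frac1k. \tag{5}$$

*For any given $d$, $k$ and finite value of $\theta^*_\infty$ (respectively $z^*_\infty$), the infimum of the left-hand side over all networks is the positive part of the right-hand side.*

**Proof.** If the right-hand side is positive, apply Theorem 1 to an optimal unrestricted routing, with $\beta=d\theta_\infty^*/k$ or $\beta=z_\infty^*/k$.

For sharpness, take $r\ge k$ parallel arcs of capacity $1/\theta+d/r$. An equal split on as many arcs as allowed is optimal for both objectives. Hence $\theta_\infty^*=\theta$, $z_\infty^*=d\theta$, $z_k^*=d\theta_k^*$ and $1/\theta_k^*=\max\{0,\,1/\theta+d/r-d/k\}$. Let $r\to\infty$. ■

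Thus $k$ paths suffice to carry the demand whenever $k>z_\infty^*$, and they may fail to do so when $k<z_\infty^*$.

Theorem 1 controls the total number of paths. Individual limits can be imposed by a classical rounding theorem, usually applied to paths with few arcs (see [3]). The reason is that $q_p$ is the column sum of path $p$ once each arc row is divided by its spare capacity.

**Proposition 1.** *Let all $k_i$ be finite and $0<\beta<1$. Suppose that a routing $f$ has $q_p(f)\le\beta k_i/d_i$ on every active path of every commodity $i$. Then a routing $g$ on these paths uses at most $k_i$ of them for each $i$ and has $q_p(g)\le q_p(f)/(1-\beta)$.*

**Proof.** Karp et al. [13] prove the following. If in each column of a matrix $M$ the positive entries sum to at most $\beta$ and the negative entries to at least $-\beta$, then any vector $v$ has a coordinatewise rounding $\hat v$ with $(M\hat v)_j<(Mv)_j+\beta$ in every row $j$.

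Take $v_p=k_if_p/d_i$. Give column $p$ the entry $d_i/(k_i\sigma_a)$ in the row of each $a\in p$, and the entry $-\beta$ in a row for its commodity. The rounded values of commodity $i$ sum to more than $k_i-1$. Reduce this sum to $k_i$ if necessary, and set $g_p=d_i\hat v_p/k_i$. The arc rows give $x_a(g)\le x_a(f)+\beta\sigma_a$. ■

### 3.2. Freezing the Delays

Fix $Z\ge1$ and $0<\epsilon\le1/2$, and set

$$\delta=\frac{\epsilon}{20},\qquad \tau=\frac{\delta}{3Z},\qquad H=I+\Big\lfloor\frac Z\delta\Big\rfloor,\qquad B=\Big\lfloor\frac{4Z}\delta\Big\rfloor+1. \tag{6}$$

A *profile* is a partition of $A$ into classes $A_1,\dots,A_B$, possibly empty, with a cap $R_b\in(0,1)$ for each class. It defines constant *nominal delays* and linear *class loads*:

$$\hat q_a=\frac1{u_a(1-R_b)}\quad(a\in A_b),\qquad \hat q_p=\sum_{a\in p}\hat q_a,\qquad y_b(f)=\sum_{a\in A_b}\frac{x_a(f)}{u_a}.$$

They are related by

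$$\sum_p f_p\,\hat q_p=\sum_{b=1}^B\frac{y_b(f)}{1-R_b}. \tag{7}$$

**Property 1.** *If nonnegative path flows $f$ meet the demands and $y_b(f)\le R_b$ for all $b$, then $f$ is a routing, $q_p(f)\le\hat q_p$ for all $p$, and $\psi(f)$ is at most the quantity (7).*

**Proof.** For $a\in A_b$ we have $\rho_a\le y_b(f)\le R_b<1$. Apply (1) and (2). ■

Bounding one utilization by the sum over its whole class looks wasteful. The next proposition shows that, for a suitable profile taken from a short list, almost nothing is lost.

**Proposition 2.** *One can enumerate $(IZ\log_2(2m)/\epsilon)^{O(Z/\epsilon)}$ profiles with the following property. For every routing $f$ with at most $H$ active paths and $\psi(f)\le2Z$, one of them satisfies*

$$y_b(f)+\tau\le R_b\le1-\frac1{4Z}\qquad\forall b, \tag{8}$$

$$\hat q_p\le\frac{1+\delta}{1-5\delta}\,q_p(f)\qquad\text{for every active path } p. \tag{9}$$

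The proof is in Appendix A.

### 3.3. Path Generation

Once a profile is fixed, a path matters only through its nominal delay and its contributions to the $B$ class loads. Rounding these criteria arc by arc would cost a factor $n^{B}$. Doubling the number of arcs at each step avoids this.

**Proposition 3.** *Let each arc carry a nonnegative rational vector $v(a)$ of dimension $C$, extended additively to paths. Let $0<\kappa\le1$ and $s\ne t$. In time $(\log_2(2n)/\kappa)^{O(C)}$ times a fixed polynomial, one can compute a list of elementary $(s,t)$-paths with the following property. For every elementary $(s,t)$-path $p$ with $v(p)\le\mathbf 1$, some listed path $p'$ has $v(p')\le v(p)+\kappa\mathbf 1$.*

The proof is in Appendix B.

### 3.4. Recovering a Routing

Set $K=\lceil2H/\tau\rceil$ and $\kappa=\tau/(4HB)$. The flow on a path of commodity $i$ will be a multiple of $d_i/K$.

**Algorithm 1.** For each profile of Proposition 2:

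1. For each commodity $i$ and each $j=1,\dots,K$, apply Proposition 3 to $(s_i,t_i)$ with $C=B+1$. An arc $a\in A_b$ has the entry $jd_i/(Ku_a)$ in coordinate $b$, the entry $(c_a+\hat q_a)/(2\bar\theta_i)$ in coordinate $B+1$, and zeros elsewhere.
2. Each listed path $p$ with $c_p+\hat q_p\le(1+\epsilon)\bar\theta_i$ gives an *item* $(i,j,p)$. Its *weight* consists of the first $B$ coordinates of $v(p)$, rounded up to multiples of $\kappa$.
3. By dynamic programming, look for a multiset of items such that each commodity $i$ has at most $k_i$ items, their values $j$ sum to $K$, and the total weight $Y$ satisfies
$$Y_b\le R_b\quad\forall b,\qquad\qquad \sum_b\frac{Y_b}{1-R_b}\le(1+\epsilon)Z. \tag{10}$$
4. If one exists, send $jd_i/K$ along $p$ for each chosen item $(i,j,p)$, and stop.

If no profile succeeds, report failure.

**Theorem 2.** *Let $Z\ge1$ and $0<\epsilon\le1/2$. Algorithm 1 is deterministic and runs in time $(IZ/\epsilon)^{O(Z/\epsilon)}L^{O(1)}$. It succeeds whenever some admissible routing has $\psi\le Z$. When it succeeds, it returns a routing with $\psi\le(1+\epsilon)Z$ in which each commodity $i$ has at most $k_i$ active paths, each with delay at most $(1+\epsilon)\bar\theta_i$.*

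The proof is in Appendix C.

**Corollary 2.** *In the basic model, let $k\le\infty$ with $\theta_k^*<\infty$, and let $0<\epsilon\le1/2$. Then ($k$-DCRP) can be solved within a factor $1+\epsilon$ in time $(Z/\epsilon)^{O(Z/\epsilon)}L^{O(1)}$, where $Z=\max\{1,d\theta_k^*\}$. If $z_k^*\ge1$, the same holds for ($k$-MADP) with $Z=z_k^*$. The value $Z$ need not be known.*

**Proof.** Let $\theta_0=1/\max_a u_a\le\theta_k^*$. For $j=0,1,\dots$, run Algorithm 1 with accuracy $\epsilon/3$, delay bound $\bar\theta=\theta_0(1+\epsilon/3)^j$ and parameter $\max\{1,d\bar\theta\}$. It succeeds at the latest when $\bar\theta$ first reaches $\theta_k^*$. The delay returned is at most $(1+\epsilon/3)^2\theta_k^*\le(1+\epsilon)\theta_k^*$, and there are $O((L+\log Z)/\epsilon)$ calls. For ($k$-MADP), take $\bar\theta=\infty$ and the parameters $(1+\epsilon/3)^j$. ■

## 4. WORST-CASE RESULTS

### 4.1. Average Delay and Post-Optimization

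The heuristic of [19] solves ($k$-MADP) and then redistributes the demand on the chosen paths. We take this post-optimization to be exact, and we allow it to empty a path. The arcwise estimate below is the one behind Roughgarden's price of anarchy for M/M/1 delays [18], and the use of an equilibrium to bound the maximal delay follows [8].

**Theorem 3.** *In the basic model, the demand can be redistributed on the active paths of any routing $f$ so that the maximal delay $\theta$ satisfies $d\theta\le\psi(f)+\psi(f)^2/4$. Hence, for every feasible instance,*

$$z_k^*\le d\theta_k^*\le z_k^*+(z_k^*)^2/4, \tag{11}$$

*and a post-optimized optimum of ($k$-MADP) has delay at most $(1+z_k^*/4)\,\theta_k^*$.*

**Proof.** Among the routings on these paths, minimize $-\sum_a\ln(u_a-x_a)$. Let $e_a$ be the optimal loads and $x_a$ those of $f$. The optimality conditions say that all active paths have the same delay $\theta$, and that $\sum_a(e_a-x_a)/(u_a-e_a)\le0$. Put $\nu_a=e_a/(u_a-e_a)$, so that $\sum_a\nu_a=d\theta$ by (2). Then

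$$\psi(f)\ge\sum_a\Big(\frac{u_a}{u_a-x_a}+\frac{u_a-x_a}{u_a-e_a}-2\Big)\ge\sum_a\big(2\sqrt{1+\nu_a}-2\big)\ge2\sqrt{1+d\theta}-2.$$

The second step is the arithmetic-geometric mean inequality. The third holds because a concave function vanishing at $0$ is subadditive. Solving for $d\theta$ gives the claim. ■

Two examples with $d=1$ show what can happen. A chain of $M$ arcs of capacity $1+M/\Theta$ has delay between $\Theta M/(M+\Theta)$ and $\Theta$ for every load. We call it a *line of delay* $\Theta$, and take $M$ large.

*The upper bound in (11) is sharp for every $k\ge2$.* Put an arc of capacity $1+1/\Theta$ in parallel with a line of delay $\Theta$. Then $\theta_k^*\to\Theta$ as $M\to\infty$. Leaving the spare capacity $\sqrt{1+\Theta}/\Theta$ on the arc gives $z_k^*\le2\sqrt{1+\Theta}-2$. So equality holds in the limit, for every $\Theta>0$.

*The heuristic can lose a factor linear in $z_k^*$.* Let $k=2$ and $r\ge2$. Take a path $s,v,w,t$ with capacities $1,2,1$. Add lines of delay $4r$ from $v$ to $t$ and from $s$ to $w$, and a direct line of delay $2r^2$ from $s$ to $t$.

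Sending $1/r$ on the direct line and the rest on $s,v,w,t$ gives $\psi\le4r-1$. Every routing that avoids the path $s,v,w,t$ has $\psi>4r-1$. By the capacities, this path can only be used together with the direct line. The heuristic therefore returns a delay of at least $2r^2-1$, while the two other paths give $\theta_2^*\le4r+2$. The ratio is at least $(r-1)/2\ge z_2^*/8-1/2$, and it is unbounded.

### 4.2. Lower Bounds on the Running Time

The Exponential Time Hypothesis (ETH) states that 3-SAT requires time exponential in the number of variables.

**Theorem 4.** *Assume ETH.*

*(a) No algorithm with the guarantee of Theorem 2 runs in time $F(Z/\epsilon)\,L^{o(Z/\epsilon)}$ for a computable function $F$. This holds for acyclic multicommodity instances with $c=0$ and all $k_i=1$. It holds with $\epsilon$ fixed to $1/8$, and also with $Z$ fixed to $1$.*

*(b) In the basic model with $k=2$, no algorithm finds a routing on at most two paths, whatever its delay, in time $2^{o(d\theta_2^*)}L^{O(1)}$ on all feasible instances.*

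The proof is in Appendix D. By (a), the exponent $Z/\epsilon$ in Theorem 2 has the right order, and $I$ cannot be removed from the base. By (b), for one commodity and fixed $\epsilon$, the exponent in Corollary 2 for ($k$-DCRP) is optimal up to a factor $\log Z$.

## 5. CONCLUSION

The mean number of packets plays the role of a dimension in delay constrained routing. A routing that holds $Z\ge1$ packets can be reproduced, up to a factor $1+\epsilon$ on the delays, with $O(Z/\epsilon)$ paths beyond one per commodity. Its delay constraints can be replaced by $O(Z/\epsilon)$ linear ones. This yields an approximation scheme for ($k$-DCRP) on arbitrary digraphs. By (11), the scheme runs in polynomial time for fixed $\epsilon$ whenever the optimum of ($k$-MADP) is bounded.

The scheme is a complexity result, and its constants are too large for direct use. For a single commodity and fixed $\epsilon$, we do not know whether the time $2^{O(Z\log Z)}$ can be lowered to $2^{O(Z)}$.

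## APPENDIX A. PROOF OF PROPOSITION 2

*The list.* Number the arcs $1,\dots,m$ and let

$$T=\Big\lceil\frac{5HZ\log_2(2m)}{\delta\tau}\Big\rceil.$$

Choose one of the first $T$ primes, say $P$; it is at most $T^2$. A *cell* is the set of arcs with a given residue modulo $P$. Cut the sequence of cells $0,\dots,P-1$ into $B$ intervals, possibly empty, and let each interval form a class. Choose each cap among the multiples of $\tau$ in $(0,1)$. There are at most $T(T^2+1)^B\tau^{-B}$ choices, which is within the stated bound.

*Choice of the prime.* Fix $f$. By (3),

$$\sum_a\rho_a\le2Z,\qquad 1-\rho_a\ge\frac1{3Z},\qquad\text{and so}\qquad \tau\le\delta(1-\rho_a). \tag{12}$$

Call an arc *heavy* if $\rho_a>\delta$, and *light* otherwise. There are at most $2Z/\delta$ heavy arcs. A cell is heavy if it contains a heavy arc.

Let $X$ be the sum of $\rho_a\rho_{a'}$ over the ordered pairs of distinct arcs lying in a common cell. For an active path $p$, let $S_p$ be the fraction of $q_p(f)$ contributed by light arcs lying in heavy cells.

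Draw $P$ uniformly among the $T$ primes. A positive integer below $m$ has at most $\log_2m$ prime divisors. Two distinct arcs therefore share a cell with probability at most $\gamma=\delta\tau/(5HZ)$. Thus $\mathbb E X\le4Z^2\gamma$ and $\mathbb E S_p\le2Z\gamma/\delta$. Since $H\ge2Z$,

$$\mathbb E\Big[\frac X{\delta\tau}+\sum_{p\text{ active}}\frac{S_p}\tau\Big]\le\frac{\gamma\,(4Z^2+2HZ)}{\delta\tau}\le\frac45.$$

Fix a prime for which $X<\delta\tau$ and $S_p<\tau$ for all active paths.

*Choice of the classes.* The load of a set of arcs is the sum of its utilizations. If a cell contains a heavy arc $a$, its other arcs have total load at most $X/\rho_a<\tau$. In particular they are all light. If a cell has no heavy arc, its load $y$ satisfies $y^2\le\delta y+X\le\delta y+\delta^2$, so $y\le2\delta$.

Make each heavy cell a class on its own. Scan the other cells in order, and close the current interval when its load exceeds $\delta$ or when the next cell is heavy. These *light classes* have load at most $3\delta$.

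At most $2Z/\delta$ classes have load above $\delta$. Every other class is either the last one or is followed by a heavy cell. So there are at most $B$ classes. Add empty light classes to reach $B$.

*Choice of the caps.* Let $R_b$ be the multiple of $\tau$ in $[\,y_b(f)+\tau,\ y_b(f)+2\tau)$. For a light class, $R_b\le5\delta$. For the class of a heavy arc $a$, we have $R_b\le\rho_a+3\tau$, and (12) gives

$$1-R_b\ge(1-3\delta)(1-\rho_a)\ge\frac{1-3\delta}{3Z}. \tag{13}$$

Since $\delta\le1/40$, both cases give (8).

The ratio of the nominal delay of an arc $a\in A_b$ to its true queueing delay is $(1-\rho_a)/(1-R_b)$. It is at most $1/(1-5\delta)$ if $a$ is heavy or lies in a light class. For the remaining arcs it is at most $3Z/(1-3\delta)$, by (13). Hence, for an active path,

$$\frac{\hat q_p}{q_p(f)}\le\frac1{1-5\delta}+\frac{3Z\,S_p}{1-3\delta}\le\frac{1+\delta}{1-5\delta},$$

which is (9). ■

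## APPENDIX B. PROOF OF PROPOSITION 3

Add $\kappa/(4n)$ to every coordinate of every arc, and call the new vectors $v'$. A path $p$ as in the statement has $v'(p)\le v(p)+\frac\kappa4\mathbf 1\le\frac54\mathbf 1$. Let $J=\lceil\log_2n\rceil$ and $r=1+\kappa/(4J)$, so that $r^J\le e^{\kappa/4}\le1+\kappa/2$.

The *box* of a nonempty walk is the vector obtained by applying $\lfloor\log_r(\cdot)\rfloor$ to each coordinate of its vector $v'$. Walks with $v'\le2\cdot\mathbf 1$ have all coordinates in $[\kappa/(4n),2]$. They therefore occupy $(\log_2(2n)/\kappa)^{O(C)}$ boxes.

For every ordered pair of nodes we build lists of walks at levels $0,\dots,J$. Level $0$ consists of the arcs. The candidates at level $j$ are the walks of level $j-1$ and all concatenations of two of them. Discard the candidates with a coordinate above $2$, and keep one per pair of endpoints and box. All walks have at most $2^J\le2n$ arcs, so the running time is as stated.

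We claim that, for every path $\pi$ with between $1$ and $2^j$ arcs and $v'(\pi)\le\frac54\mathbf 1$, level $j$ contains a walk with the same endpoints and vector at most $r^jv'(\pi)$.

This is clear for $j=0$. For $j\ge1$, the path $\pi$ is a single arc or splits into two paths with at most $2^{j-1}$ arcs each. By induction, some candidate has vector at most $r^{j-1}v'(\pi)$. Its coordinates are at most $\frac32\cdot\frac54<2$, so it is not discarded. The walk kept in its box loses at most another factor $r$. This proves the claim.

At level $J$ we thus find an $(s,t)$-walk with vector at most

$$\Big(1+\frac\kappa2\Big)\Big(v(p)+\frac\kappa4\mathbf 1\Big)\le v(p)+\kappa\mathbf 1.$$

Output all $(s,t)$-walks of level $J$ with their cycles removed. This increases no coordinate. ■

## APPENDIX C. PROOF OF THEOREM 2

*Validity of the output.* The flows returned meet the demands and the path limits. Weights were rounded up, so the class loads are at most $Y_b\le R_b$. Property 1, the filter in step 2 and (10) give the bounds on the delays and on $\psi$.

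*Success.* Let $f^*$ be admissible with $\psi(f^*)\le Z$. Apply Theorem 1 with $\beta=\delta$. The resulting routing $f$ has at most $H$ active paths in all, at most $k_i$ for commodity $i$, and $\psi(f)\le Z/(1-\delta)\le2Z$.

Take the profile given for $f$ by Proposition 2, and let

$$\alpha=\frac{1+\delta}{(1-\delta)(1-5\delta)}\le1+9\delta.$$

By Theorem 1, (7) and (9), every active path $p$ of commodity $i$ has $c_p+\hat q_p\le\alpha\bar\theta_i$, and

$$\sum_b\frac{y_b(f)}{1-R_b}\le\alpha Z. \tag{14}$$

Over the active paths of commodity $i$, the integers $\lfloor(1+\tau/2)Kf_p/d_i\rfloor$ sum to at least $(1+\tau/2)K-H\ge K$. Decrease them to nonnegative integers $j_p$ with sum $K$. Then $j_pd_i/K\le(1+\tau/2)f_p$.

Consider a path with $j_p>0$ and the call of step 1 for $(i,j_p)$. For $b\le B$, coordinate $b$ of $v(p)$ is at most $(1+\tau/2)y_b(f)$, which is below $1$ by (8). The last coordinate is at most $\alpha/2<1$. Proposition 3 therefore lists a path $p'$ with $v(p')\le v(p)+\kappa\mathbf 1$. It satisfies

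$$c_{p'}+\hat q_{p'}\le(\alpha+2\kappa)\bar\theta_i\le(1+\epsilon)\bar\theta_i,$$

so $(i,j_p,p')$ is an item. Choose all these items.

There are at most $H$ of them. Each gains at most $\kappa$ per coordinate from the replacement of $p$ by $p'$, and at most $\kappa$ from rounding. Hence, by (8),

$$Y_b\le\Big(1+\frac\tau2\Big)y_b(f)+\frac\tau{2B}\le y_b(f)+\tau\le R_b.$$

By (8) and (14),

$$\sum_b\frac{Y_b}{1-R_b}\le\Big(1+\frac\tau2\Big)\alpha Z+2Z\tau\le(1+\delta)(1+9\delta)Z+\delta\le(1+\epsilon)Z.$$

So (10) holds, and step 3 succeeds for this profile.

*Running time.* The dynamic program treats the commodities in order and adds one item at a time. A state records the current commodity, its number of items, the sum of their values $j$, and the total weight so far. Weights above $1$ can be discarded. There are thus at most $I(K+1)^2(1+1/\kappa)^B$ states.

The numbers $K$ and $1/\kappa$ are polynomial in $IZ/\epsilon$, and $B=O(Z/\epsilon)$. With Propositions 2 and 3, the total time is $(IZ\ln(2L)/\epsilon)^{O(Z/\epsilon)}L^{O(1)}$. Finally, $(\ln 2L)^h\le h!\cdot2L$ for every integer $h\ge0$. Taking $h=O(Z/\epsilon)$ removes the logarithm from the base. ■

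## APPENDIX D. PROOF OF THEOREM 4

*(a)* Let $\Gamma$ be a graph with $e\ge1$ edges whose vertices are partitioned into $h\ge2$ color classes. Under ETH, one cannot decide in time $F(h)|\Gamma|^{o(h)}$ whether $\Gamma$ has an independent set with one vertex of each color [9, Chapter 14].

Take $\epsilon=1/8$ or $\epsilon=1/(5h)$, and let $Z=5\epsilon h$. In both cases $Z\ge1$ and $Z/\epsilon=5h$, and in the second case $Z=1$. Create a separate arc of capacity $1$ for each vertex of $\Gamma$. There are two kinds of commodities, all with path limit $1$.

- For each color, a *selector* has demand $2\epsilon$ and delay bound $2$. It may use the arcs of that color.
- For each edge, a *probe* has demand $\epsilon/(8e)$ and delay bound $1+\epsilon/2$. It may use the arcs of the two endpoints.

Each commodity has its own origin and destination. They are joined to the tails and from the heads of its permitted arcs by private arcs of capacity $1+8/\epsilon$, each of delay at most $\epsilon/8$.

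Suppose the independent set exists. Route the selectors through it, and each probe through an unselected endpoint. A probe has delay at most $1/(1-\epsilon/8)+\epsilon/4\le1+\epsilon/2$. A selector has delay at most $1/(1-17\epsilon/8)+\epsilon/4<2$. By (2), $\psi\le2(2\epsilon h+\epsilon/8)\le Z$. So the algorithm must succeed.

Conversely, a probe that shares an arc with a selector has delay above $1+2\epsilon>(1+\epsilon)(1+\epsilon/2)$. If the algorithm succeeds, every edge therefore has an unselected endpoint, and the selected vertices are independent. As $L$ is polynomial in $|\Gamma|$, part (a) follows.

*(b)* The reduction of Fortune et al. [10] turns a 3-SAT formula into a digraph of linear size with terminals $s_1,t_1,s_2,t_2$. After the usual splitting of nodes, this digraph has arc-disjoint $(s_1,t_1)$- and $(s_2,t_2)$-paths if and only if the formula is satisfiable. By the sparsification lemma [12], ETH excludes deciding this in time $2^{o(m')}$, where $m'$ is the number of arcs.

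We adapt the construction of [2]. Give capacity $5$ to all these arcs and to new arcs $(s,s_1)$ and $(t_1,t)$. Give capacity $3$ to new arcs $(s,s_2)$ and $(t_2,t)$. Let $d=6$.

If the two disjoint paths exist, the flows $4$ and $2$ leave a spare capacity of at least $1$ on every arc. Hence $d\theta_2^*\le6(m'+2)$.

Conversely, no arc can carry the whole demand, so a routing on at most two paths consists of two arc-disjoint paths. The one using $(s,s_2)$ carries less than $3$. The one using $(s,s_1)$ then carries more than $3$ and must end with $(t_1,t)$. This gives the required pair.

Running the supposed algorithm for $2^{o(m')}L^{O(1)}$ steps and checking its output would thus contradict ETH. ■
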